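# Monotone Apportionment with Parity Close to the Fair Share

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the apportionment problem with parity, a divisor method fixes the seats of each party, and these seats are then split between two types of candidates so that each type fills half of the house. Mathieu and Verdugo analyzed a greedy and a biproportional mechanism for this problem, and showed that both can violate the rounded fair share. We ask how close to the fair share a mechanism can stay if no candidate may be unseated by receiving more votes.

We give a mechanism that is exact, scale invariant and monotone for every divisor method, on all instances where the parties have enough candidates. When every party has votes of both types, its distance to the fair share is at most $2\sqrt h+1$ in a house of size $h\ge2$. If, in addition, the fair share gives each type at least a third of every party's seats, the distance is below seven, whatever the number of parties and the size of the house. Both earlier mechanisms have distance linear in $h$ even on instances of this second kind.

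## 1 Introduction

Can a parliament respect party proportionality and gender parity, and also reflect how the voters of each party divided their support between women and men? The natural target is the *fair share*, the fractional allocation obtained by scaling the rows and columns of the vote matrix until both requirements hold [1, 2]. Rounding it is easy [7]. The difficulty is to round it *monotonically*, so that additional votes never cost a candidate her seat.

The two levels of the problem interact here. A few extra votes can move a seat from one party to another. This shifts the fair share of every party, and the candidate who received the votes can be the one who pays for the shift.

Mathieu and Verdugo [10] formalized this problem, and call a mechanism *satisfactory* if it is exact, scale invariant and monotone. They studied the greedy mechanism of the 2021 Chilean Constitutional Convention election and a biproportional mechanism. They proved that biproportional solutions can be arbitrarily far from the fair share, and that the greedy mechanism violates its rounding already with two parties. This leaves open whether some other satisfactory mechanism is substantially closer.

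### 1.1 A Feedback Apportionment Mechanism

With standard rounding, the biproportional mechanism looks for one exchange rate between the votes of the two types. It splits each party's seats at that rate and rounds. When many small parties round in the same direction, the rate must move far enough for a large party to absorb all of their errors.

Our mechanism measures how far a trial rate is from parity before any rounding takes place. It feeds this imbalance back to each party, as a correction of the rate that is inversely proportional to the size of the party. Small parties therefore react before a large party has moved much. The correction is chosen so that its effect on a party is never larger than the effect of winning one more seat.

In Section 3 we prove that this *feedback parity mechanism* is satisfactory. As in [10], we assume that each party has at least $\lceil h/2\rceil$ candidates of each type. Monotonicity needs no assumption on how the votes are distributed.

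### 1.2 Comparing the Mechanisms with the Fair Share

Suppose that $h\geq 2$ and that every party has votes of both types, so that the fair share is defined. We introduce a *polarization index* $\kappa$, which is large only when many parties lean heavily towards one type. In Section 4 we show that every party and type is within $\frac54\kappa+1$ seats of its fair share. This gives the following worst-case distances.

| Mechanism | All such instances | Each type has at least 1/3 of each party's fair share |
|---|---|---|
| Greedy [10] | at least $h/4-1$ | at least $h/4-1$ |
| Biproportional [10], any rounding rule | at least $h/30$ | at least $h/30$ |
| Feedback | at most $2\sqrt h+1$ | less than $7$ |

The lower bounds hold for infinitely many $h$ and are proved in Section 4.2. A constant bound also follows from a condition on the votes alone. If the ratio between the votes of the two types varies by a factor of at most $R$ across parties, the distance is at most $\frac52R+5$.

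To our knowledge, this is the first satisfactory mechanism whose distance to the fair share is sublinear in the house size. We do not prove that $\sqrt h$ is the best possible order among all mechanisms.

### 1.3 Literature Overview

For divisor methods we refer to Balinski and Young [3] and Pukelsheim [11]. Balinski and Demange [1, 2] introduced biproportional methods and characterized them for marginals that are part of the input. Demange [8] drew attention to the case where the party marginals are computed from the votes. The model and the benchmark that we use are those of [10], which is the closest earlier work.

Controlled rounding [7] and the error minimization methods surveyed by Ricca et al. [12] are designed to stay close to a fractional target. Closeness does not give monotonicity across the two levels, as the example in Section 3 shows. Cembrano, Correa and Verdugo [6] and Cembrano et al. [4] study districts, lists and genders simultaneously, with small violations of the marginals. Schmidt-Kraepelin, Suksompong and Wijaya [13] study apportionment along a hierarchy.

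In one dimension, the conflict between quota and population monotonicity is classical [3], and it was recently sharpened in [9, 14]. Cembrano et al. [5] study how far divisor methods deviate from quota. Population monotonicity compares the growth of different parties, whereas our axiom concerns only a candidate's own votes.

Two ideas in our mechanism are classical. We rank seats by thresholds, as in the Sainte-Laguë method, and we give parties of different sizes comparable additive corrections, as in Hamilton's method [3]. Our lower bound for the biproportional mechanism follows [10] in setting one large party against many identical small ones.

## 2 Preliminaries

An instance $\mathcal I$ has $n$ parties, a house size $h$, and a set of candidates. Each candidate has a party, a type in $\{\mathsf f,\mathsf m\}$, and a non-negative number of votes. Candidates are ranked by their votes, with ties broken in a way that does not change under scaling. We write $P_{it}$ for the total votes of the candidates of party $i$ and type $t$, and $Q_i=P_{i\mathsf f}+P_{i\mathsf m}$.

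### 2.1 Divisor Methods

A *signpost sequence* $\gamma$ has $\gamma(0)=0$ and $\gamma(k)\in[k-1,k]$ for $k\ge1$. It is also required that $\gamma(k)=k$ and $\gamma(\ell)=\ell-1$ do not both occur with $k\ge1$ and $\ell\ge2$.

The associated divisor method gives the $h$ seats to the $h$ largest quotients $Q_i/\gamma(k)$, over $k\ge1$ and the parties with $Q_i>0$. As in [10], we consider instances where the method is defined: some party has votes, and at most $h$ parties do if $\gamma(1)=0$. We break ties by party index and denote the resulting seats by $J=(J_1,\dots,J_n)$.

We use three standard facts; see [3] and [10, Lemma 1].

- **(D1)** If $Q$ is proportional to an integer vector with sum $h$, then $J$ is that vector.
- **(D2)** Multiplying $Q$ by a positive number does not change $J$.
- **(D3)** If only $Q_p$ increases, the new seats satisfy $J'_p\ge J_p$ and $J'_i\le J_i$ for every $i\ne p$.

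Fact (D3) holds because only the quotients of $p$ move, and they move up.

### 2.2 The Apportionment Problem with Type Parity

A set of elected candidates is *feasible* if its party totals are a solution of the divisor method and its two type totals differ by $h \bmod 2$. An instance satisfies the *supply condition* if every party has at least $\lceil h/2\rceil$ candidates of each type.

The *parity marginal* $\phi=(\phi_{\mathsf f},\phi_{\mathsf m})$ gives $\lceil h/2\rceil$ seats to the type with more votes and $\lfloor h/2\rfloor$ to the other. Ties favor $\mathsf f$. The following is the definition of [10], stated for mechanisms that return a single solution.

**Definition 1.** A mechanism is *$\gamma$-satisfactory* if, on the instances satisfying the supply condition, it returns a feasible set and has the following properties.

1. **Exactness.** If the candidates of a feasible set have one vote each, and all others have none, then that set is elected.
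2. **Scaling.** Multiplying all votes by a positive number does not change the outcome.
3. **Monotonicity.** An elected candidate remains elected when her votes increase and all other votes stay the same.

### 2.3 The Fair Share

Suppose that $h\ge2$ and that $P$ is strictly positive. The *fair share* is the matrix $F_{it}=P_{it}\lambda_i\mu_t$ with row sums $J$ and column sums $\phi$. Here $\lambda_i=0$ if $J_i=0$.

It has a convenient description with one parameter. Let
$$\rho_i=\frac{P_{i\mathsf f}}{P_{i\mathsf m}},\qquad \sigma(o)=\frac{o}{1+o}.$$
There is a unique $y_0>0$ with $\sum_iJ_i\,\sigma(\rho_iy_0)=\phi_{\mathsf f}$. Setting $a_i=\sigma(\rho_iy_0)$, we have
$$F_{i\mathsf f}=J_ia_i,\qquad F_{i\mathsf m}=J_i(1-a_i).$$
We call $y_0=\mu_{\mathsf f}/\mu_{\mathsf m}$ the *exchange rate*. If an outcome elects $x_{it}$ candidates of party $i$ and type $t$, its *distance to the fair share* is $\max_{i,t}|x_{it}-F_{it}|$.

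## 3 The Feedback Parity Mechanism

We first show that the most direct way of rounding the fair share is not monotone.

**Example.** Take $h=100$, the Jefferson method, and three parties with votes
$$(49713,\ 29787),\qquad(150,\ 850),\qquad(472,\ 20527),$$
where type $\mathsf f$ is listed first. Then $J=(79,1,20)$, and the $\mathsf f$ column of the fair share is approximately $(49.40,\,0.15,\,0.45)$. Rounding by largest remainders elects the top $\mathsf f$ candidate of the third party.

Now give her two more votes. The seats become $J=(79,0,21)$ and the column becomes approximately $(49.52,\,0,\,0.48)$. Her party has won a seat and she has lost hers.

### 3.1 Description of the Mechanism

A *profile* is a pair $(\rho,J)$, where $\rho$ is a positive vector and $J$ is a non-negative integer vector with sum $h$. For a trial rate $y>0$, the *imbalance* of the profile is
$$\tau(y)=\sum_{i=1}^nJ_i\,\sigma(\rho_iy)-\frac h2 .$$
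This function is continuous and strictly increasing, with range $(-h/2,h/2)$.

For an integer $j\ge1$, a real $\tau$ and $o>0$, define
$$c_j(\tau)=\begin{cases}1+\tau/j&\text{if }\tau\ge0,\\ (1+|\tau|/j)^{-1}&\text{if }\tau<0,\end{cases}\qquad\qquad d(j,o,\tau)=j\,\sigma\big(o\,c_j(\tau)\big).$$
We also set $d(0,o,\tau)=0$. The *demand* of party $i$ at rate $y$ is
$$D_i(y)=d\big(J_i,\ \rho_iy,\ \tau(y)\big).$$
When $J_i\ge1$, the demand is continuous and strictly increasing, with range $(0,J_i)$. Hence for every $k\in\{1,\dots,J_i\}$ there is a unique *threshold* $y_{ik}$ with $D_i(y_{ik})=k-\frac12$.

> **Algorithm 1: Feedback Parity**
>
> **Input:** An instance satisfying the supply condition and a signpost sequence $\gamma$.
>
> 1. Compute the party seats $J$, the parity marginal $\phi$ and the ratios $\rho$.
> 2. List the $h$ pairs $(i,k)$ by increasing threshold $y_{ik}$, breaking ties by party index.
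> 3. Let $x_{i\mathsf f}$ be the number of pairs of party $i$ among the first $\phi_{\mathsf f}$ of the list, and let $x_{i\mathsf m}=J_i-x_{i\mathsf f}$.
> 4. Elect the top $x_{it}$ candidates of each party $i$ and type $t$.

Apart from ties, the algorithm finds a rate at which the demands, rounded to the nearest integer, sum to $\phi_{\mathsf f}$.

If $P$ has zero entries, we replace them by $\varepsilon>0$ when computing $\rho$, and only there. The values of $\varepsilon$ that produce a given $x$ form a semialgebraic subset of the line, and so a finite union of points and intervals (the Tarski–Seidenberg theorem). Thus $x$ is constant for all small enough $\varepsilon$, and we use that value.

The construction is symmetric in the two types. Exchanging them replaces $\rho_i$ by $1/\rho_i$. At the rate $1/y$, it replaces $\tau$ by $-\tau$ and $D_i$ by $J_i-D_i$, because $c_j(-\tau)=1/c_j(\tau)$. The list is then read backwards, with the opposite order for ties. Our proofs work for any fixed order for ties.

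**Theorem 1.** *For every signpost sequence $\gamma$, the feedback parity mechanism is $\gamma$-satisfactory. Moreover, if only the votes $P_{pt}$ increase, then $x_{pt}$ does not decrease.*

We need three lemmas before proving the theorem.

### 3.2 The Effect of One More Seat

The function $d(j,o,\tau)$ is non-decreasing in $o$ and in $\tau$. Clearing denominators shows that, for $j\ge1$ and $o,o'>0$,
$$(j+1)\,\sigma(o')\ge j\,\sigma(o)\quad\Longleftrightarrow\quad o'\ge\frac{j\,o}{j+1+o}.\tag{1}$$
Also, the derivative of $\sigma(o)$ with respect to $\log o$ is at most $1/4$, and $|\log c_j(\tau)|\le|\tau|/j$. Therefore
$$|d(j,o,\tau)-j\,\sigma(o)|\le|\tau|/4.\tag{2}$$

For $\theta\in(0,1]$, define $\tau_\theta=\tau/\theta$ if $\tau\ge0$, and $\tau_\theta=\theta\tau$ if $\tau<0$. In both cases $\tau_\theta\ge\tau$.

**Lemma 1.** *Let $j\ge0$ be an integer, and let $o>0$, $\tau\in\mathbb R$ and $\theta\in(0,1]$. Then the following holds.*

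*(a) $d(j+1,o,\tau')\ge d(j,o,\tau)$ for every $\tau'\ge\tau-1$.*

*(b) $d(j,\theta o,\tau_\theta)\le d(j,o,\tau)$.*

*(c) If $\theta\ge j/(j+1+o)$, then $d(j+1,\theta o,\tau_\theta)\ge d(j,o,\tau)$.*

Part (a) says that one more seat outweighs one unit of imbalance. Parts (b) and (c) describe a way of lowering the rate while raising the imbalance. It raises no demand, and within the stated range one more seat compensates for it.

*Proof.* All three statements are immediate for $j=0$, so let $j\ge1$. When $\tau<0$ we write $t=-\tau$.

(a) By (1), it suffices to show that $c_{j+1}(\tau-1)\ge\frac j{j+1}c_j(\tau)$. We have $c_{j+1}(s)\ge1+s/(j+1)$ for every real $s$. If $\tau\ge0$, this gives
$$c_{j+1}(\tau-1)\ge\frac{j+\tau}{j+1}=\frac j{j+1}\,c_j(\tau).$$
If $\tau<0$, the required inequality is
$$\frac{j+1}{j+t+2}\ge\frac{j^2}{(j+1)(j+t)}.$$
This is equivalent to $(2j+1)(j+t)\ge2j^2$, which holds.

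(b) For every $\ell\ge1$ we have
$$\theta\,c_\ell(\tau_\theta)=\begin{cases}\theta+\tau/\ell&\text{if }\tau\ge0,\\ (1/\theta+t/\ell)^{-1}&\text{if }\tau<0.\end{cases}\tag{3}$$
Both expressions are increasing in $\theta$ and equal $c_\ell(\tau)$ at $\theta=1$. Take $\ell=j$.

(c) Let $c=c_j(\tau)$. By (1), we must show that
$$\theta\,c_{j+1}(\tau_\theta)\ge\frac{jc}{j+1+oc}.$$
If $\tau\ge0$, then $c\ge1$ and $jc=j+\tau$. By (3), the left side is
$$\theta+\frac\tau{j+1}\ \ge\ \frac{j+\tau}{j+1+o}\ \ge\ \frac{jc}{j+1+oc}.$$
If $\tau<0$, then $1/c=1+t/j$. By (3), the reciprocal of the left side is
$$\frac1\theta+\frac t{j+1}\ \le\ \frac{j+1+o}{j}+\frac{t(j+1)}{j^2}\ =\ \frac{j+1+oc}{jc}.\qquad\square$$

### 3.3 Comparing Two Profiles

We say that $(\rho',J')$ is an *elementary improvement* of $(\rho,J)$ for party $p$ in either of two cases.

- *Ratio increase:* $J'=J$, $\rho'_p\ge\rho_p$, and all other ratios are unchanged.
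- *Seat transfer:* $\rho'=\rho$, and $J'$ is obtained from $J$ by moving one seat from a party $q\ne p$ to $p$.

Primes denote the functions and thresholds of the improved profile.

**Lemma 2.** *Consider an elementary improvement for $p$. For every $y>0$ there exists $y'>0$ such that*
$$D'_p(y')\ge D_p(y)\qquad\text{and}\qquad D'_i(y')\le D_i(y)\quad\text{for every }i\ne p.$$

*Proof.* Write $\bar\tau=\tau(y)$.

**Ratio increase.** We have $\tau'(y)\ge\bar\tau$, so there is $y'\le y$ with $\tau'(y')=\bar\tau$. Every party $i\ne p$ sees the same imbalance and a rate that is no larger, so its demand does not increase.

The terms of these parties in the imbalance do not increase either, and the total is unchanged. Hence $J_p\sigma(\rho'_py')\ge J_p\sigma(\rho_py)$. Either $J_p=0$ or $\rho'_py'\ge\rho_py$, and in both cases $D'_p(y')\ge D_p(y)$.

**Seat transfer.** Here
$$\tau'(y)=\bar\tau+\sigma(\rho_py)-\sigma(\rho_qy)>\bar\tau-1 .$$
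Note that $d$ is non-decreasing in its first argument, by Lemma 1(a) with $\tau'=\tau$. Since $J'_i\le J_i$ for $i\ne p$, it follows that for every $y'$,
$$D'_i(y')\le d\big(J_i,\rho_iy',\tau'(y')\big)\qquad\text{for every }i\ne p.\tag{4}$$

Suppose first that $\tau'(y)\le\bar\tau$, and take $y'=y$. Inequality (4) gives the claim for $i\ne p$, and Lemma 1(a) gives it for $p$.

Suppose now that $\tau'(y)>\bar\tau$. The function $\theta\mapsto\tau'(\theta y)-\bar\tau_\theta$ is continuous on $(0,1]$ and positive at $\theta=1$. It is negative for small $\theta$, because $\tau'(\theta y)\to-h/2$ while $\bar\tau_\theta\ge\bar\tau>-h/2$. Choose $\theta$ with
$$\tau'(\theta y)=\bar\tau_\theta,$$
and take $y'=\theta y$. Inequality (4) and Lemma 1(b) give the claim for $i\ne p$.

It remains to consider $p$. If $J_p=0$ there is nothing to prove, so let $J_p\ge1$ and $o=\rho_py$. We have $\tau'(y')\ge\tau(y)$, while $J'_i\sigma(\rho_iy')\le J_i\sigma(\rho_iy)$ for every $i\ne p$. Consequently,
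$$(J_p+1)\,\sigma(\theta o)\ge J_p\,\sigma(o).$$
By (1), this means that $\theta\ge J_p/(J_p+1+o)$. Lemma 1(c) now gives $D'_p(y')\ge D_p(y)$. $\square$

**Lemma 3.** *After an elementary improvement for $p$, no pair $(p,k)$ with $k\le J_p$ moves to a later position in the list.*

*Proof.* Apply Lemma 2 with $y=y_{pk}$. Then $D'_p(y')\ge k-\frac12$, and so $y'_{pk}\le y'$.

Let $(i,\ell)$, with $i\ne p$, precede $(p,k)$ in the new list. Then $y'_{i\ell}\le y'_{pk}\le y'$, and therefore
$$\ell-\tfrac12\le D'_i(y')\le D_i(y).$$
Thus $(i,\ell)$ appears in the old list and $y_{i\ell}\le y=y_{pk}$. If ties between $i$ and $p$ favor $p$, then $y'_{i\ell}<y'_{pk}$, and the same argument gives $y_{i\ell}<y_{pk}$. In either case, $(i,\ell)$ precedes $(p,k)$ in the old list.

Finally, exactly $k-1$ pairs of $p$ precede $(p,k)$ in each list. $\square$

*Proof of Theorem 1.* The matrix $x$ has row sums $J$ and column sums $\phi$. Since $x_{it}\le\phi_t\le\lceil h/2\rceil$, the supply condition provides enough candidates. The outcome is therefore feasible.

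**Exactness.** Suppose that the votes are the indicator of a feasible set. By (D1) we have $J=Q$, and the column sums of $P$ are $\phi$.

As $\varepsilon\to0$, we have $J_i\sigma(\rho_i)\to P_{i\mathsf f}$ for every $i$. Hence $\tau(1)\to\phi_{\mathsf f}-h/2$, which has absolute value at most $1/2$. By (2), for small $\varepsilon$ we get
$$|D_i(1)-P_{i\mathsf f}|<\tfrac12\qquad\text{for every }i.$$
So $y_{ik}<1$ exactly when $k\le P_{i\mathsf f}$. There are $\phi_{\mathsf f}$ such pairs, which gives $x=P$. The elected candidates are those with one vote.

**Scaling.** Scaling changes neither $J$, by (D2), nor $\phi$, nor the ranking of the candidates. It leaves $\rho$ unchanged, up to a rescaling of $\varepsilon$.

**Monotonicity.** By symmetry, suppose that $P_{p\mathsf f}$ increases. Fix an $\varepsilon$ small enough for both instances. Then $\rho_p$ increases and the other ratios are unchanged.

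By (D3), the new profile is reached from the old one by a ratio increase followed by seat transfers to $p$. By Lemma 3, no pair of $p$ moves to a later position along the way. Moreover, $\phi_{\mathsf f}$ does not decrease. Hence $x_{p\mathsf f}$ does not decrease.

If the additional votes go to a single candidate, her rank within her party and type does not get worse. If she was elected, she remains so. $\square$

## 4 The Fair Share as Benchmark

Throughout this section, $h\ge2$, the supply condition holds, and $P$ is strictly positive. We measure how evenly the fair share splits party $i$ by
$$m_i=a_i(1-a_i)\in(0,1/4].$$

**Definition 2.** The *polarization index* $\kappa$ of an instance is the smallest real $k\ge1$ such that
$$\sum_{i:\ m_i<1/k}\min\left\{\tfrac12,\ F_{i\mathsf f},\ F_{i\mathsf m}\right\}\le k.\tag{5}$$

The left side is non-increasing and right-continuous in $k$, so the minimum exists. Evenly split parties do not contribute to the sum, and a lopsided party contributes at most $1/2$, however large it is.

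### 4.1 Positive Result for the Feedback Mechanism

**Theorem 2.** *For every signpost sequence $\gamma$, the distance between the outcome of the feedback parity mechanism and the fair share is at most $\frac54\kappa+1$.*

*Proof.* Since $x$ and $F$ have the same row sums, it suffices to bound $|x_{i\mathsf f}-F_{i\mathsf f}|$. We ignore the parties with $J_i=0$.

Let $y^*$ lie weakly between the thresholds in positions $\phi_{\mathsf f}$ and $\phi_{\mathsf f}+1$ of the list. By the definition of the thresholds,
$$|x_{i\mathsf f}-D_i(y^*)|\le\tfrac12\qquad\text{for every }i.\tag{6}$$
Write $\tau^*=\tau(y^*)$, and note that $|\tau(y_0)|=|\phi_{\mathsf f}-h/2|\le1/2$. We distinguish two cases.

**Case 1: $|\tau^*|\le\kappa$.** The numbers $J_i\sigma(\rho_iy^*)-F_{i\mathsf f}$ all have the same sign, and their sum is $\tau^*-\tau(y_0)$. So each has absolute value at most $\kappa+\frac12$. Together with (2) and (6), this gives
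$$|x_{i\mathsf f}-F_{i\mathsf f}|\le\frac12+\frac\kappa4+\kappa+\frac12=\frac54\kappa+1.$$

**Case 2: $|\tau^*|>\kappa$.** By symmetry, assume that $\tau^*>\kappa$. We show that only lopsided parties can fall short of their fair share of type $\mathsf f$.

Since $\kappa\ge1$, we have $y^*>y_0$, and so
$$D_i(y^*)\ge G_i:=d(J_i,\rho_iy_0,\tau^*).$$
Let $s_i=a_i\tau^*/J_i$. A direct computation gives
$$G_i-F_{i\mathsf f}=\frac{m_i\tau^*}{1+s_i},\qquad J_i-G_i=\frac{J_i(1-a_i)}{1+s_i}.\tag{7}$$
In particular, $G_i>F_{i\mathsf f}$ and
$$s_i=\frac{G_i-F_{i\mathsf f}}{J_i-G_i}.$$

Consider a party with $x_{i\mathsf f}<F_{i\mathsf f}$. By (6) we have $G_i\le x_{i\mathsf f}+\frac12$, and by integrality $x_{i\mathsf f}\le J_i-1$. Hence
$$G_i-F_{i\mathsf f}<\tfrac12\qquad\text{and}\qquad J_i-G_i\ge\tfrac12 .$$
It follows that $s_i<1$. Then (7) gives $m_i\tau^*<(1+s_i)/2<1$, and so $m_i<1/\kappa$.

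The shortfall $F_{i\mathsf f}-x_{i\mathsf f}$ of this party is at most $F_{i\mathsf f}$. It is also less than $\frac12$, because $x_{i\mathsf f}\ge G_i-\frac12>F_{i\mathsf f}-\frac12$. Finally, $F_{i\mathsf m}>J_i-G_i\ge\frac12$. The shortfall is therefore at most $\min\{\frac12,F_{i\mathsf f},F_{i\mathsf m}\}$.

By (5), the shortfalls of all parties sum to at most $\kappa$. The $\mathsf f$ columns of $x$ and $F$ have the same total, so the excesses have the same sum. Hence $|x_{i\mathsf f}-F_{i\mathsf f}|\le\kappa$ for every $i$. $\square$

### 4.2 Negative Results for the Earlier Mechanisms

We recall the two mechanisms of [10].

The *greedy mechanism* first elects the top $J_i$ candidates of each party, regardless of type. It makes replacements only if this outcome violates parity.

The *$\delta$-biproportional mechanism*, for a signpost sequence $\delta$, returns integer matrices $x$ with marginals $J$ and $\phi$. When each party has more candidates of each type than it can seat, these matrices admit multipliers with
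$$\delta(x_{it})\le P_{it}\lambda_i\mu_t\le\delta(x_{it}+1)\qquad\text{for all }i,t.\tag{8}$$

The unbounded examples in [10, Section 5.2] contain parties whose share of one type tends to zero. We show that both mechanisms are far from the fair share even when every party is almost evenly split.

**Proposition 1.** *For every integer $\ell\ge2$ and every $\gamma$, the following holds.*

*(a) There is an instance with $h=2\ell$ and all $a_i=1/2$ on which the greedy mechanism has distance $h/4-1$.*

*(b) There is an instance with $h=30\ell$ and all $a_i\in[4/9,5/9]$ on which, for every $\delta$, every $\delta$-biproportional solution has distance at least $h/30$.*

*Proof.* (a) Take two parties, each with $\ell$ candidates of each type. In party 1, every $\mathsf f$ candidate has one vote, one $\mathsf m$ candidate has $\ell$ votes, and the others have none. Party 2 is the same with the types exchanged.

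Then $J=(\ell,\ell)$, and every entry of $F$ is $\ell/2$. The top candidates give $(\ell-1,1)$ in party 1 and $(1,\ell-1)$ in party 2. Parity holds, so this is the outcome, and its distance is $\ell/2-1$.

(b) Party $0$ has votes $(33\ell,30\ell)$, and each of $3\ell$ further parties has votes $(4,5)$. Every party has $h$ candidates of each type. By (D1), party $0$ gets $21\ell$ seats and every other party gets three. Both columns of $P/3$ sum to $15\ell$, so $F=P/3$.

Suppose that $x_{0\mathsf f}\le12\ell-1$, and thus $x_{0\mathsf m}\ge9\ell+1$. The small parties then hold more than $3\ell$ seats of type $\mathsf f$. So one of them, say $i$, has $x_{i\mathsf f}\ge2$ and $x_{i\mathsf m}\le1$. Eliminating the multipliers in (8) gives
$$\frac{\delta(x_{i\mathsf f})\,\delta(x_{0\mathsf m})}{P_{i\mathsf f}P_{0\mathsf m}}\le\frac{\delta(x_{i\mathsf m}+1)\,\delta(x_{0\mathsf f}+1)}{P_{i\mathsf m}P_{0\mathsf f}}.$$
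The left side is at least $\frac{\delta(2)\cdot9\ell}{4\cdot30\ell}=\frac3{40}\delta(2)$. The right side is at most $\frac{\delta(2)\cdot12\ell}{5\cdot33\ell}=\frac4{55}\delta(2)$. This is a contradiction, since $\delta(2)>0$ and $\frac3{40}>\frac4{55}$.

Hence $x_{0\mathsf f}\ge12\ell=F_{0\mathsf f}+\ell$. $\square$

### 4.3 Tightness of the Analysis

Theorem 2 has the right order for our mechanism.

**Proposition 2.** *For every integer $k\ge10$ and every $\gamma$, there is an instance with $h<4k^2$ and $\kappa\le k$ on which the feedback parity mechanism has distance at least $k/2-4$.*

*Proof.* Let $A=2k^2-2k$ and $B=k^2$. Party $0$ has votes $(kA,kB)$, each of $k^2$ further parties has votes $(1,k-1)$, and $h=4k^2-2k$.

By (D1), each small party gets one seat. Both columns of $P/k$ sum to $A+k=h/2$, so $F=P/k$ and $y_0=1$. We have $m_0\geq 2/9>1/k$, and the small parties contribute $k$ in total to (5). Thus $\kappa\le k$.

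If no small party gets an $\mathsf f$ seat, the distance is at least $k$. Otherwise, take $y^*$ and $\tau^*$ as in (6). Some small party has demand at least $1/2$, which forces $y^*>1$ and
$$y^*(1+\tau^*)\ge k-1 .$$
Also $x_{0\mathsf f}\le A+k-1$, so $J_0\sigma(\rho_0y^*)\le D_0(y^*)\le A+k$. Therefore
$$y^*\le\frac{A+k}{A}\cdot\frac B{B-k}\le1+\frac2k ,$$
and hence $\tau^*\ge(k-3)/2$.

Since $\sigma(oy)\le y\,\sigma(o)$ for $y\ge1$, the small parties account for at most $k(y^*-1)\le2$ of the difference $\tau^*-\tau(1)=\tau^*$. It follows that $D_0(y^*)\ge A+(k-7)/2$. By (6), we conclude that $x_{0\mathsf f}-F_{0\mathsf f}\ge k/2-4$. $\square$

## 5 Consequences on the Quality of Apportionment

Bounds on the polarization index turn Theorems 1 and 2 into explicit guarantees.

**Corollary 1.** *For every $\gamma$, the feedback parity mechanism is $\gamma$-satisfactory. On instances that satisfy the supply condition and have $h\ge2$ and $P$ strictly positive, its distance to the fair share obeys all of the following bounds.*

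*(a) It is at most $\frac54\sqrt{2h}+1<2\sqrt h+1$.*

*(b) Let $0<\alpha\le1/2$. If all but $s$ of the seated parties have $a_i\in[\alpha,1-\alpha]$, it is at most*
$$\frac54\max\left\{\frac1{\alpha(1-\alpha)},\ \frac s2\right\}+1 .$$
*In particular, it is less than $7$ when $\alpha=1/3$ and $s\le9$.*

*(c) If $\rho_i\le R\rho_j$ for all seated parties $i$ and $j$, it is at most $\frac52R+5$.*

*Proof.* (a) We have $\min\{F_{i\mathsf f},F_{i\mathsf m}\}\le2J_im_i$. So the left side of (5) is at most $2h/k$, and $\kappa\le\sqrt{2h}$.

(b) For $k\ge1/(\alpha(1-\alpha))$, only the $s$ exceptional parties contribute to (5), and each contributes at most $1/2$.

(c) Let $o_i=\rho_iy_0$. The average of $\sigma(o_i)$, weighted by the seats, is $\phi_{\mathsf f}/h\in[1/3,2/3]$. So some seated party has $o_i\le2$, and some seated party has $o_i\ge1/2$. Hence every seated party has $o_i\in[1/(2R),2R]$, and
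$$\frac1{m_i}=o_i+2+\frac1{o_i}\le2R+\frac52 .$$
This gives $\kappa\le2R+\frac52$. $\square$

Part (c) places no restriction on the overall balance of the votes. One type may receive almost all of them, provided that this happens to a similar degree in every party.

The linear distance of the greedy and biproportional mechanisms is therefore not a price of exactness, scaling and monotonicity, even when the party seats depend on the votes. Our results stop short in two respects. The mechanism does not always round the fair share up or down, and we have not determined the best dependence on $h$ that a satisfactory mechanism can achieve. The proof of monotonicity also uses a single exchange rate, so it does not extend directly to three or more types.
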